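\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\bbz{\mathbb Z}
\def\bbc{\mathbb C}
\def\cV{\mathcal V}
\def\Log{\operatorname{Log}}

\begin{document}

\title{The longest increasing circular subsequence of an isotropic Markov random word, and a random Monge--Amp\`ere equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(X_n)_{n\ge1}$ be an iid uniform sequence on an ordered alphabet of fixed size $m\ge2$ or, more generally, a stationary, irreducible, aperiodic Markov chain with uniform stationary law whose letter counts have an isotropic asymptotic covariance. Let $LC_n$ be the length of the longest weakly increasing subsequence of $X_1,\dots,X_n$ written around a circle. We identify the limiting law of $LC_n$, which answers a question of Kuperberg in the limit $n\to\infty$. The length $LC_n$ is one entry of an array which replaces the RSK shape on the circle. After centering and scaling, this array converges to the solution of a discrete Monge--Amp\`ere equation whose masses are independent exponential random variables. In fact, we obtain the exact joint law of the maximal weights of closed non-intersecting paths, in all homology classes, for Brownian last passage percolation on a torus. For $m=2$, the limit of $LC_n$ is an explicit series of chi variables.
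\end{abstract}

\section{Introduction}

The longest increasing subsequence of a random word owes its exact asymptotics to the Robinson--Schensted--Knuth (RSK) correspondence. Its length $LI_n$ is the first row of a Young diagram and, for iid uniform letters from an alphabet of size $m$, the whole diagram converges, after centering and scaling, to the spectrum of the $m\times m$ traceless Gaussian Unitary Ensemble (GUE) (see \cite{TW}, \cite{Jo}, \cite{Ku}, and \cite{Ba}, \cite{GTW} for the Brownian formulation). Kuperberg \cite{Ku} conjectured the same limit for cyclic Markov chains. Chistyakov and G\"otze \cite{ChG} proved this for two letters, and Houdr\'e and Litherland \cite{HL1} gave a proof by Brownian functionals. By \cite{HL2} and \cite{HK}, the relevant hypothesis for general $m$ is \emph{isotropy}: the asymptotic covariance of the letter counts is a positive multiple of the one in the iid uniform case.

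Alongside his conjecture, Kuperberg asked for the distribution of the longest weakly increasing circular subword of a circular word \cite[Problem 9]{Ku}. Its length is
$$LC_n=\max_{0\le k<n}LI(X_{k+1},\dots,X_n,X_1,\dots,X_k),$$
and it does not change when the alphabet is rotated. This is a last passage problem for closed paths on a torus. For random permutations, the first order of its mean was found in \cite{AANSS}. There are RSK correspondences on a cylinder (\cite{IMS}, \cite{El}, \cite{Do}) and limit theorems for periodic last passage percolation (\cite{BL}, \cite{ACS}), but these are periodic in one direction only. To our knowledge, the limiting law of $LC_n$ has not been identified for any $m\ge3$, even for iid letters.

The answer given here is as follows. Let $H_n(r,j)$ be the largest number of letters collected by non-intersecting closed increasing paths which wind, in total, $r$ times around the word and $j$ times around the alphabet, so that $LC_n=H_n(1,1)$. Given an array $h$, let $A_{r,j}(h)$ be the area of the set of $(x,y)\in\bbr^2$ for which $(r,j)$ maximizes $h(r,j)-rx-jy$. These areas form the Monge--Amp\`ere measure of $h$, in the sense of Alexandrov \cite{Al}. For an isotropic chain with uniform stationary law, we prove that $H_n$, centered and scaled, converges to the unique array $\Lambda$ with $\Lambda(r,j)=o(j)$ such that
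\begin{equation}\label{MA}
\begin{aligned}
A_{r,j}(\Lambda)&=E_{r,j}/j, && 1\le r\le m-1,\ j\ge1,\\
\Lambda(r,0)&=Z_{(1)}+\dots+Z_{(r)}, && 0\le r\le m
\end{aligned}
\end{equation}
(Theorems \ref{thmB} and \ref{thmW}). Here the $E_{r,j}$ are \emph{independent standard exponential variables}, and $Z_{(1)}\ge\dots\ge Z_{(m)}$ are the coordinates of an independent standard Gaussian vector $Z$ of the hyperplane $\sum_\ell Z_\ell=0$. For $m=2$ the equation can be solved explicitly. The variable $\chi_3$, which describes $LI_n$, is then replaced by $\chi_3/2+\chi_5/6+\chi_7/12+\cdots$ (Corollary \ref{corB}).

Section 2 is pathwise. In Section 3 we treat a finite word whose runs go through the alphabet in cyclic order, and show that the areas carry Lebesgue measure to a multiple of Lebesgue measure. This uses the spectral theory of periodic dimers (\cite{KOS}, \cite{KO}, \cite{GK}, \cite{Fo}, \cite{GGK}). The areas of the finite word are coupled through a single Gibbs factor. A Harnack inequality, proved in Section 4, shows in Section 5 that the coupling disappears in the Brownian limit.

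Several of the ideas involved have antecedents. Kenyon and Okounkov \cite{KO} found that the areas of the holes of an amoeba are coordinates on the space of Harnack curves. That the points of a spectral divisor are canonical coordinates is a classical principle of integrable systems (see \cite{KP}, and \cite{GI} for dimers). Closed paths on a torus give the conserved quantities of discrete Toda lattices \cite{ILP}. For two letters, the level sets of such quantities were described in \cite{KTT} and \cite{IT}, in connection with the periodic box-ball system. Gibbs measures are written in action variables in \cite{MV}.

The alphabet is fixed throughout, and for $m\ge3$ the law is described by \eqref{MA}, not by a closed formula for a distribution function. Isotropy holds for iid uniform letters, and for every irreducible aperiodic cyclic chain on two or three letters. As explained in the final remark, it cannot be removed from the statement on the whole array.

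\section{Combinatorics}

We identify the alphabet $\{1<\dots<m\}$ with $\bbz_m$, and set
$$\cV^\circ=\{1,\dots,m-1\}\times\{1,2,\dots\},\qquad \cV=\cV^\circ\cup\{(r,0):0\le r\le m\}.$$
Points of $\cV$ are written $v=(r,j)$, or $(r_v,j_v)$.

A \emph{move} replaces a letter $\ell$ of a set $S\subset\bbz_m$ by $\ell+1$, provided that $\ell+1\notin S$. Any set can be reached from any other of the same size by moves. A sequence of moves which returns to its starting set uses each of the $m$ replacements $\ell\to\ell+1$ equally often. A \emph{tour} of class $(r,j)\in\cV$ is such a sequence $S_0,S_1,\dots,S_{mj}=S_0$ of sets of size $r$, together with times $0=t_0\le t_1\le\dots\le t_{mj}\le t_{mj+1}=1$. Every class occurs: starting from $\{1,\dots,r\}$, advance $r$ to $m$, then advance $r-1,\dots,1$ by one step each, then move $m$ to $1$, and do all this $j$ times.

For a continuous path $b=(b^1,\dots,b^m):[0,1]\to\bbr^m$ with $b(0)=0$, let
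\begin{equation}\label{H}
H_b(r,j)=\max\ \sum_{i=0}^{mj}\sum_{\ell\in S_i}\big(b^\ell(t_{i+1})-b^\ell(t_i)\big),
\end{equation}
where the maximum is over the tours of class $(r,j)$. The double sum is the \emph{weight} of the tour. In particular, $H_b(r,0)$ is the sum of the $r$ largest coordinates of $b(1)$. For $\lambda>0$, for a scalar path $c$, and with $\mathbf 1=(1,\dots,1)$,
\begin{equation}\label{Lip}
\begin{gathered}
H_{\lambda b+c\mathbf 1}(r,j)=\lambda H_b(r,j)+rc(1),\\
|H_b(r,j)-H_{b'}(r,j)|\le 2m(mj+1)\|b-b'\|_\infty .
\end{gathered}
\end{equation}
Since $H_b$ is bounded when $b$ is Lipschitz, approximation gives $H_b(r,j)=o(j)$ for every $b$. Arrays with this property will be called \emph{sublinear}.

Suppose that $b$ is linear between consecutive multiples of $1/n$. Replacing each $t_i$ by $\lfloor nt_i+U\rfloor/n$, with $U$ uniform on $[0,1)$, preserves the order of the times and the mean weight. The maximum in \eqref{H} is therefore attained at multiples of $1/n$. This applies to the polygonal path $a_n$ for which $a_n^\ell(k/n)$ counts the letters $\ell$ among $X_1,\dots,X_k$, and we define $H_n=H_{a_n}$. A tour of class $(1,1)$ divides the circle into $m$ consecutive arcs and collects the letters $\ell$ of the $\ell$th arc. Cutting the circle at the move $m\to1$, we find that
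\begin{equation}\label{LC}
LC_n=H_n(1,1).
\end{equation}

Next, let $h$ be a function on a set $\mathcal U\subset\cV$. The \emph{cell} of $v\in\mathcal U$ is the convex set
$$C_v(h)=\{\xi\in\bbr^2:\ h(v)-v\cdot\xi\ge h(u)-u\cdot\xi\ \text{ for all }u\in\mathcal U\},$$
and $A_v(h)$ is its area. We write $\xi=(x,y)$ and call $y$ the \emph{height}. If $\mathcal U=\cV$ and $h$ is sublinear, all cells lie in $\{y\ge0\}$, and the constraints $u=(0,0)$ and $u=(m,0)$ show that the cells indexed by $\cV^\circ$ are bounded.

We shall need a quantitative form of Alexandrov's comparison principle. Let $\phi(r,j)=r(m-r)+1-2^{-j}$, so that $0\le\phi\le m^2$. For $v\in\cV^\circ$, the cell $C_v(\phi)$ contains the rectangle $[m-2r-1,m-2r+1]\times[2^{-j-1},2^{-j}]$, of area $2^{-j}$. Let $I\subset\mathcal U\cap\cV^\circ$ and $\lambda\ge0$, and suppose that $h,h'$ are functions on $\mathcal U$, sublinear if $\mathcal U$ is infinite, such that
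\begin{equation}\label{comp}
\begin{gathered}
h\le h'\text{ outside }I,\qquad C_v(h')\text{ is nonempty and bounded for }v\in I,\\
A_v(h)\le A_v(h')+\lambda^22^{-j_v}\text{ for }v\in I.
\end{gathered}
\end{equation}
For $\varepsilon>0$, put $h''=h'+(\lambda+\varepsilon)\phi+\varepsilon j$. The cell of a sum contains the sum of the cells, so the Brunn--Minkowski inequality gives $A_v(h'')>A_v(h)$ on $I$. If $h-h''$ were positive somewhere, it would attain its maximum at some $v\in I$. Then $C_v(h'')\subset C_v(h)$, which is impossible. Letting $\varepsilon\to0$ gives:

\begin{lemma}\label{lemC}
Under \eqref{comp}, $h\le h'+m^2\lambda$ on $\mathcal U$.
\end{lemma}

\section{Cyclic Runs of Letters}

The continuous-time Markov chain which jumps from $\ell$ to $\ell+1$ at rate one spells, in $N$ rounds, a word made of $M=mN$ runs. The run $t$ carries the letter $t \bmod m$, and the lengths $\omega_t$ of the runs are iid standard exponential variables. In this section $N\ge2$ is fixed and coprime to $m-1$, and at first $\omega\in\bbr^M$ is arbitrary.

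A \emph{configuration} is a permutation $\pi$ of $\bbz_M$ such that $\pi(t)-t\in\{0,1,m\}$ for all $t$. If it has $n_1$ steps of size $1$ and $n_m$ steps of size $m$, then $n_1+mn_m$ is a multiple of $M$. Hence $n_1=mj$ and $n_m=rN-j$ for some integers $(r,j)$, the \emph{class} of $\pi$. The class lies in the triangle $\Delta$ with vertices $(0,0)$, $(m,0)$ and $(1,N)$.

Every lattice point of $\Delta$ is a class. Indeed, let $e\in\{1,\dots,M-2\}$ satisfy $e(m-1)\equiv1 \bmod M$. Multiplication by $e$ turns the two steps into $e$ and $e+1$. If $n=n_1+n_m>0$ and $en_1+(e+1)n_m=kM$, then $\lfloor iM/n\rfloor\mapsto\lfloor(i+k)M/n\rfloor$ has the required steps. We may thus define
$$G_\omega(v)=\max_{\pi\text{ of class }v}\ \sum_{t:\,\pi(t)\ne t}\omega_t,\qquad v\in\Delta\cap\bbz^2 .$$

The lattice points on the boundary of $\Delta$ are the points $(r,0)$ and the apex $(1,N)$. By Pick's formula, the set $I\subset\cV^\circ$ of interior lattice points has $g=(M-m)/2$ elements. The boundary values of $G_\omega$ depend only on the totals $s_\ell(\omega)=\sum_{t\equiv\ell}\omega_t$, and the affine space $E_s=\{\omega:s(\omega)=s\}$ has dimension $2g$. Let $v_*\in I$ be the class with $n_m=e$ and $n_1=M-1-e$. Its configurations have a single fixed point, which by translation is arbitrary. Since $r_{v_*}\le m-1$ and $r_{v_*}N+(m-1)j_{v_*}=M-1$,
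\begin{equation}\label{vstar}
G_\omega(v_*)=\sum_t\omega_t-\min_t\omega_t,\qquad j_{v_*}\ge\frac{N-1}{m-1}.
\end{equation}

Our aim is to find the image of Lebesgue measure on $E_s$ under the map $\omega\mapsto(A_v(G_\omega))_{v\in I}$. We first do so at positive temperature. For $\mu\in(\bbc^*)^M$, let $K(z,w)$ be the matrix, indexed by $\bbz_M$, whose nonzero entries are
$$K_{t,t}=\mu_t,\qquad K_{t,t+m}=z^{1\{t+m>M\}},\qquad K_{t,t+1}=z^{1\{t=M\}}w^{1\{m|t\}},$$
for $1\le t\le M$. It is a Kasteleyn matrix of the honeycomb lattice on a torus. By Kasteleyn's theorem (see \cite[Theorem 2.2]{GGK}),
\begin{equation}\label{P}
P(z,w):=\det K=\sum_{v=(r,j)}c_vz^rw^j,\qquad c_v=\pm\sum_{\pi\text{ of class }v}\ \prod_{t:\,\pi(t)=t}\mu_t .
\end{equation}
The boundary coefficients depend only on the products $\prod_{t\equiv\ell}\mu_t$, and those at the vertices of $\Delta$ are nonzero. Real weights correspond to $\mu_t=\exp(-\omega_t)$. The \emph{amoeba} is the image of the curve $\{P=0\}\subset(\bbc^*)^2$ under $\Log(z,w)=(-\log|z|,-\log|w|)$. We use the following four results.

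\begin{enumerate}
\item[(a)] The Ronkin function $R(\xi)$, the mean of $\log|P|$ over $\Log^{-1}(\xi)$, is convex. The components of the complement of the amoeba are the maximal open sets on which $R$ is affine \cite{PR}. For $v\in I$, the component on which $\nabla R=-v$, if there is one, is called the \emph{hole} $v$.

\item[(b)] For positive $\mu$, the curve is a Harnack curve \cite{KOS}. Hence its only possible singularities are isolated real double points, all $g$ holes are present when it is smooth of genus $g$, and the boundary of the hole $v$ is the diffeomorphic image under $\Log$ of a real oval $O_v$ (\cite{MR}, \cite[Section 2.2]{KO}).

\item[(c)] For positive $\mu$, each oval $O_v$ contains exactly one point $p_v$ at which the first column of the adjugate of $K$ vanishes, and this zero is simple \cite[Theorem 1]{KO}.

\item[(d)] For generic complex edge weights on a minimal bipartite graph on the torus, such as the honeycomb lattice, the curve is smooth of genus $g$, and the first column of the adjugate vanishes at $g$ of its points in $(\bbc^*)^2$. The map which sends the weights, modulo gauge, to the curve, these $g$ points, and a labelling of the points at infinity, is birational (\cite{GK}, \cite{Fo}, \cite[Sections 2.8 and 3]{GGK}).
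\end{enumerate}

In \cite{KO}, (c) is stated for a square fundamental domain. It passes to our torus from its $M\times M$ cover, since the two curves have the same amoeba up to a linear map, their ovals correspond bijectively, and along an oval the one-dimensional cokernel on the cover is the lift of that of $K$. Concerning (d), the edges given by the off-diagonal entries of $K$ form a single zig-zag cycle through all the vertices, because $m-1$ generates $\bbz_M$. So any edge weights can be brought to our form by rescaling $z$ and $w$ and changing gauge, and distinct $\mu$ are not gauge equivalent. As the map in (d) commutes with these rescalings, there is a nonempty Zariski open set $\mathcal O\subset(\bbc^*)^M$ on which the generic properties in (d) hold, and on which the curve and the set $D(\mu)$ of $g$ points determine $\mu$ up to finitely many choices.

Let $\alpha_v(\omega)$ be the area of the hole $v$, and zero if the hole is absent. By (a), the hole is the interior of the set of minimizers of $R(\xi)+v\cdot\xi$. The function $\alpha_v$ is continuous. Indeed, it is upper semicontinuous because $R$ depends continuously on $P$, and lower semicontinuous because compact subsets of a hole persist under perturbation. We claim that
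\begin{equation}\label{trop}
\beta_k^{-2}\alpha_v(\beta_k\omega_k)\to A_v(G_\omega)\qquad\text{if }\beta_k\to\infty\text{ and }\omega_k\to\omega .
\end{equation}
Put $f(\xi)=\max_u(G_\omega(u)-u\cdot\xi)$. By \eqref{P} and Mahler's inequality, $R+\sum_t\omega_t$ differs from $f$ by at most a constant depending only on $M$. The hole is therefore contained in the set where $f(\xi)+v\cdot\xi$ is within a constant of its minimum. It contains the set where the term $v$ of $f$ exceeds all the others by a constant, since one monomial of $P$ then dominates the sum of the others. As $v$ is interior, $f(\xi)+v\cdot\xi$ grows linearly at infinity, and its set of minimizers has area $A_v(G_\omega)$. Rescaling gives \eqref{trop}.

If $\omega\in E_0$ is nonzero, then $G_\omega$ vanishes on the boundary of $\Delta$, while $G_\omega(v_*)>0$ by \eqref{vstar}. The interior cells then cover a neighborhood of the origin. By \eqref{trop} and compactness,
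\begin{equation}\label{coer}
\liminf_k\ |\omega_k|^{-2}\sum_{v\in I}\alpha_v(\omega_k)>0\qquad\text{if }|\omega_k|\to\infty\text{ and }s(\omega_k)=o(|\omega_k|).
\end{equation}
The same holds for the areas $A_v(G_\omega)$, which are continuous and homogeneous of degree two in $\omega$. So both families of areas are proper maps on each $E_s$.

For almost every $s$, almost every point of $E_s$ corresponds to an element of $\mathcal O$. Fix such an $s$. The open set $U\subset E_s$ on which all holes are present then has full measure. On $U$ the points $p_v=(z_v,w_v)$ are real analytic, by (c), and we consider the form of top degree
$$\Omega=\bigwedge_{v\in I}\frac{dz_v}{z_v}\wedge\frac{dw_v}{w_v}.$$
On $E_s$ only the interior coefficients $c=(c_u)_{u\in I}$ vary. For $u=(r,j)\in I$, let $\eta_u$ be the regular differential $z^{r-1}w^{j-1}dz/\partial_wP$ on the curve. Differentiating $P(p_v)=0$ shows that $dz_v/z_v\wedge dw_v/w_v=\sum_udc_u\wedge\eta_u(p_v)$, up to terms of degree two in $dc$. Consequently, with the ovals suitably oriented,
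\begin{equation}\label{Om}
\Omega=\pm\Big(\bigwedge_{u\in I}dc_u\Big)\wedge\det\big(\eta_u(p_v)\big)_{u,v\in I},\qquad
\frac{\partial\alpha_v}{\partial c_u}=\oint_{O_v}\eta_u .
\end{equation}

We now show that $\Omega$ is a nonzero constant multiple of the Lebesgue form of $E_s$. First, $\Omega$ is not identically zero. The map $\omega\mapsto(c,(p_v))$ is analytic and generically finite-to-one, with values in a manifold of dimension $2g$, so it has full rank somewhere. On that manifold the determinant in \eqref{Om} does not vanish on any open set, because the interior monomials are linearly independent on every arc of the curve. Indeed, a combination vanishing on an arc is a multiple of the irreducible polynomial $P$, and the Newton polygon of a nonzero multiple of $P$ contains a translate of $\Delta$.

Next, $\Omega$ is symmetric in the points of $D(\mu)$. It therefore extends to a rational form on the complex torus
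$$\mathcal X=\Big\{\mu:\ \prod_{t\equiv\ell}\mu_t=\exp(-s_\ell)\text{ for all }\ell\Big\}\cong(\bbc^*)^{2g},$$
which we compactify as $(\bbc\bbp^1)^{2g}$. Let $Y$ be an irreducible hypersurface of the compactification. Near a generic point of $Y$, write a local equation of $Y$ as $\tau^k$, with $k$ chosen so that each point of $D(\mu)$ has a Puiseux expansion $(z,w)=(\tau^{a}\tilde z,\tau^{a'}\tilde w)$. Here $a,a'$ are integers, and $\tilde z,\tilde w$ are nonvanishing holomorphic functions of $\tau$ and of the coordinates along $Y$. Each factor of $\Omega$ is the sum of a holomorphic form and of the product of $d\tau/\tau$ with a holomorphic form. Thus $\Omega$ has at most a simple pole along $Y$.

If $Y$ meets $\mathcal X$, each factor is in fact holomorphic. This is clear if $a=a'=0$. Otherwise, a monomial change of variables in $SL_2(\bbz)$ reduces to $a>0$ and $a'=0$. All the coefficients of $P$ are holomorphic near the point considered, so the lowest order in $\tau$ of the equation $P=0$ reads $P_0(w|_{\tau=0})=0$, where $P_0$ comes from a side or a vertex of $\Delta$. The polynomial $P_0$ is nonzero and is the same throughout $\mathcal X$. Hence $w|_{\tau=0}$ is constant, $dw$ lies in the ideal generated by $\tau$ and $d\tau$, and $dz/z\wedge dw/w$ is holomorphic. Since a pole along $Y$ would persist in the coordinate $\tau$, the form $\Omega$ has no pole in $\mathcal X$. The invariant volume form of $\mathcal X$ has no zeros, and has a simple pole along every boundary hypersurface. The ratio of the two forms is thus a rational function without poles, that is, a constant, as asserted.

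Since $\Omega$ vanishes nowhere, \eqref{Om} shows that $c$ is a submersion on $U$. A nonempty level set $F\subset U$ of $c$ is compact, by \eqref{coer}. Orient it by $\Omega/dc$, and let $\deg F$ be the degree of the map $(p_v)_{v\in I}:F\to\prod_vO_v$. Then, by \eqref{Om},
$$0<\int_F\frac{\Omega}{dc}=\pm\deg F\cdot\det\Big(\oint_{O_v}\eta_u\Big)=\pm\deg F\cdot\det\Big(\frac{\partial\alpha_v}{\partial c_u}\Big).$$
So $c\mapsto\alpha$ is a local diffeomorphism, and $\int_F|\Omega/d\alpha|$ is a positive integer. The map $\alpha:U\to(0,\infty)^I$ is therefore a proper submersion, each level set of which is a finite union of sets $F$. The image of $|\Omega|$ has a continuous, integer-valued density, which must be constant. In other words, for almost every $s$, the map $\alpha$ sends Lebesgue measure on $E_s$ to $\kappa(s)$ times Lebesgue measure, for some $\kappa(s)>0$.

Finally, let $s$ be arbitrary. Choose $\beta_k\to\infty$ and $s_k\to s$ such that this conclusion holds at $\beta_ks_k$. For $\psi$ continuous with compact support in $[0,\infty)^I$,
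$$\int_{E_{s_k}}\psi\big(\beta_k^{-2}\alpha(\beta_k\omega)\big)\,d\omega=\kappa(\beta_ks_k)\int\psi .$$
By \eqref{coer}, the integrands on the left vanish outside a fixed ball. By \eqref{trop}, the left-hand side then tends to $\int_{E_s}\psi(A(G_\omega))\,d\omega$, which is finite, and is positive for a suitable $\psi\ge0$. Thus $\kappa(\beta_ks_k)$ has a limit in $(0,\infty)$, and we have proved:

\begin{theorem}\label{thmL}
Let $N\ge2$ be coprime to $m-1$, and let $s\in\bbr^m$. The map $\omega\mapsto(A_v(G_\omega))_{v\in I}$ is proper on $E_s$, and it sends Lebesgue measure to a positive multiple of Lebesgue measure on $[0,\infty)^I$.
\end{theorem}

Let us return from the areas to the array. Let $\mathcal P_s$ be the set of functions $h$ on $\Delta\cap\bbz^2$ which have the boundary values prescribed by $s$, and for which $A_v(h)>0$ for all $v\in I$. For $h\in\mathcal P_s$ and $u\ne v$, put
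$$\nu_{uv}=\frac{\text{length of }C_u(h)\cap C_v(h)}{|u-v|},$$
whenever $u$ or $v$ is interior. Each side of an interior cell comes from a single constraint. Indeed, if $u$ lay between $v$ and $u'$ and the two constraints coincided along a side of $C_v(h)$, then $u$ would be interior and its cell would be contained in a line. Moving the sides of the polygon $C_v(h)$, we see that $A$ is of class $C^1$ on $\mathcal P_s$, with
\begin{equation}\label{Jac}
dA_v=\sum_u\nu_{uv}\big(dh(v)-dh(u)\big),\qquad\text{while}\qquad\sum_u\nu_{uv}(u-v)=0,
\end{equation}
for $v\in I$. The second identity says that the polygon closes up. The differential of $A$ is thus the Dirichlet Laplacian of the network $\nu$. It is invertible, since every interior point has a neighbor with larger $j$ and so is connected to the boundary. Moreover, $A:\mathcal P_s\to(0,\infty)^I$ is injective by Lemma \ref{lemC}, and surjective because the image in Theorem \ref{thmL} is closed and dense. It is therefore a diffeomorphism, and
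\begin{equation}\label{Green}
\frac{\partial h(v_*)}{\partial A_v}=\Gamma_h(v),
\end{equation}
where $\Gamma_h$ is the Green function of the network with pole $v_*$. It is nonnegative, zero on the boundary, and harmonic on $I\setminus\{v_*\}$.

Now let the $\omega_t$ be iid standard exponential variables with empirical mean $\bar\omega$, and set $\hat\omega_t=(\omega_t-\bar\omega)/\sqrt N$. Integrating $\exp(-M\bar\omega)$ over $\bar\omega\ge-\sqrt N\min_t\hat\omega_t$ shows that the density of $\hat\omega$, on the hyperplane of zero sum, is proportional to $\exp(M\sqrt N\min_t\hat\omega_t)$. Together with \eqref{vstar}, this gives:

\begin{corollary}\label{corG}
Given $s=s(\hat\omega)$, the areas $(A_v(G_{\hat\omega}))_{v\in I}$ have a density on $(0,\infty)^I$ proportional to $\exp(-M\sqrt N\,h(v_*))$, where $h$ is the element of $\mathcal P_s$ having these areas.
\end{corollary}

\section{A Harnack Inequality}

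In view of \eqref{Green} and Corollary \ref{corG}, we wish to show that $\Gamma_h(v)$ is nearly proportional to $j_v$ near the base of $\Delta$. The argument is deterministic, and follows the logarithmic method of Moser \cite{Mo}.

Let $h\in\mathcal P_s$, with $\sum_\ell s_\ell=0$, so that $h(0,0)=h(m,0)=0$. Set $L_r^h(y)=\max_j(h(r,j)-jy)$. Let $0<c_1<c_2$, $J\ge1$ and $0<\theta<1$, and assume that
\begin{equation}\label{hyp}
c_1\le yL^h_r(y)\le c_2\qquad\text{for }1\le r\le m-1\text{ and }\theta J^{-1/2}\le y\le J^{-1/2}.
\end{equation}
In this section, $C$ and $K_1$ denote constants depending only on $m,c_1,c_2$.

Put $K_0=2c_2/c_1$, and call $y$ \emph{admissible} if $y/2$ and $K_0y$ lie in the range of \eqref{hyp}. If $j$ attains $L^h_r(y)$, then
$$L^h_r(y/2)\ge L^h_r(y)+jy/2,\qquad L^h_r(K_0y)\ge L^h_r(y)-jK_0y,$$
so that $c_1/(2K_0)\le jy^2\le4c_2$ when $y$ is admissible. The maximizing $j$ is nonincreasing in the height. Also, if $1\le r\le m-1$ and $(x,y')\in C_{(r,j)}(h)$, comparison with $(0,0)$ and $(m,0)$ gives $|x|\le L_r^h(y')$. For such a point and for admissible $y$, we conclude that
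\begin{equation}\label{scale}
\begin{aligned}
y'\ge y&\ \Longrightarrow\ j\le Cy^{-2}\ \text{ and }\ |x|\le C/y,\\
y'\le y&\ \Longrightarrow\ j\ge y^{-2}/C.
\end{aligned}
\end{equation}

Let $\mathcal Z(y)$ be the set of points with $j\ge1$ whose cell contains a point of height at least $y$, and let $\mathcal W(y)$ consist of those whose cell meets the horizontal line of height $y$. We take $N$ so large, in terms of $m,c_1,c_2,\theta$ and $J$, that $v_*$ and the apex belong to no $\mathcal Z(y)$ with $y$ admissible, and that $I$ contains every point of $\cV^\circ$ with $j\le J$. This is possible by \eqref{vstar} and \eqref{scale}.

On the points with $j\ge1$, define $\rho=\Gamma_h/j$ and $\tilde\nu_{uv}=\nu_{uv}j_uj_v$. By \eqref{Jac}, the function $j$ is harmonic on $I$. Both $j$ and $\Gamma_h$ vanish on the base of $\Delta$, and so
$$\sum_{u:\,j_u\ge1}\tilde\nu_{uv}(\rho_u-\rho_v)=0,\qquad v\in I\setminus\{v_*\}.$$
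Let $y$ be admissible. If $v\in\mathcal Z(y)\setminus\mathcal W(y)$, all its neighbors with $j\ge1$ lie in $\mathcal Z(y)$, and one of them has a larger $j$. Hence the maximum and the minimum of $\rho$ over $\mathcal Z(y)$ are attained on $\mathcal W(y)$.

By \eqref{scale}, there is a number $J_1=Cy^{-2}$ such that $j\le J_1$ on $\mathcal Z(y)$. Choose $K_1$ so large that, if $y/K_1$ is admissible, every cell with $1\le j<2J_1$ lies strictly above the height $y/K_1$. Suppose that $y/K_1$ and $2y$ are admissible, and that $\sigma=\rho+\text{constant}$ is positive on $\mathcal Z(y/K_1)$. We claim that
\begin{equation}\label{Har}
\max_{\mathcal Z(2y)}\sigma\le C\min_{\mathcal Z(2y)}\sigma .
\end{equation}
Let $\chi_v=\min(1,(2-j_v/J_1)_+)$. Multiplying the harmonicity relation at $v$ by $\chi_v^2/\sigma_v$ and summing by parts yields
\begin{equation}\label{Pic}
\sum\tilde\nu_{uv}\,\sigma_u\sigma_v\Big(\frac{\chi_u}{\sigma_u}-\frac{\chi_v}{\sigma_v}\Big)^2=\sum\tilde\nu_{uv}(\chi_u-\chi_v)^2 .
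\end{equation}
Both sums are over the neighboring pairs with $j_u,j_v\ge1$ which meet the support of $\chi$. The corresponding sides all lie above the height $y/K_1$.

The side $C_u\cap C_v$ is orthogonal to $u-v$. Its horizontal extent is thus $\nu_{uv}|j_u-j_v|$, and its vertical extent is $\nu_{uv}|r_u-r_v|\le m\nu_{uv}$. Along a vertical line, the index $j$ of the cell is monotone. By \eqref{scale}, the right-hand side of \eqref{Pic} is therefore at most
$$C\sum\nu_{uv}(j_u-j_v)^2=C\int\sum_{\text{sides over }x}|j_u-j_v|\,dx\le Cy^{-3}.$$
For a side meeting the strip of heights $[y,2y]$, we have $\chi_u=\chi_v=1$ and $j_uj_v\ge y^{-4}/C$. So the left-hand side of \eqref{Pic} is at least
$$\frac{y^{-4}}C\int_y^{2y}\sum_{\text{sides at height }y'}\frac{(\sigma_u-\sigma_v)^2}{\sigma_u\sigma_v}\,dy'.$$
The inner sum is then at most $C$ for some $y'\in[y,2y]$ which is not the height of a corner of a cell. Along the line of height $y'$, the index $r$ decreases strictly from $m$ to $0$, and the intermediate cells have $j\ge1$ by \eqref{scale}. Thus $\mathcal W(y')$ is a chain of at most $m-1$ neighbors, along which the successive ratios of $\sigma$ are bounded above and below. The maximum principle on $\mathcal Z(y')\supset\mathcal Z(2y)$ now proves \eqref{Har}.

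By continuity, \eqref{Har} also holds for nonnegative $\sigma$. Applied to $\sigma=\rho-\min_{\mathcal Z(y/K_1)}\rho$, it gives
$$\operatorname*{osc}_{\mathcal Z(2y)}\rho\le(1-1/C)\operatorname*{osc}_{\mathcal Z(y/K_1)}\rho,$$
where the oscillation is the maximum minus the minimum. By \eqref{scale}, there is a height $y_1=J^{-1/2}/C$, admissible when $\theta$ is small, such that $\mathcal Z(y_1)$ contains all points with $1\le j\le J$. Given $k$, put $y_2=(2K_1)^{-k}y_1$. For $\theta$ small enough, we may iterate the last inequality $k$ times and then apply \eqref{Har} to $\rho$ itself, to get
$$\operatorname*{osc}_{\mathcal Z(y_1)}\rho\le(1-1/C)^k\max_{\mathcal Z(y_2)}\rho\le C(1-1/C)^k\min_{\mathcal Z(y_1)}\rho .$$
We have thus shown:

\begin{lemma}\label{lemH}
Given $0<c_1<c_2$ and $\varepsilon>0$, there is a $\theta\in(0,1)$ with the following property. For every $J\ge1$ there is an $N_0$ such that, if $N\ge N_0$, $\sum_\ell s_\ell=0$, and $h\in\mathcal P_s$ satisfies \eqref{hyp}, then
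$$\frac{\Gamma_h(u)}{j_u}\le(1+\varepsilon)\frac{\Gamma_h(v)}{j_v}\qquad\text{for all }u,v\in\cV^\circ\text{ with }j_u,j_v\le J .$$
\end{lemma}

\section{Isotropic Markovian Alphabet}

Let $B$ be the orthogonal projection of a standard $m$-dimensional Brownian motion onto $\mathbf 1^\perp$. We first determine the law of the variables
$$\zeta_v=j_vA_v(H_B),\qquad v\in\cV^\circ,$$
and then return to words.

For $y>0$ and $1\le r\le m-1$, let $L_r(y)=\max_j(H_B(r,j)-jy)$. We begin by showing that there are constants $\gamma_r\in(0,\infty)$ such that
\begin{equation}\label{LLN}
yL_r(y)\stackrel{\bbp}{\rightarrow}\gamma_r,\qquad\text{as }y\to0 .
\end{equation}
Let $Y[t,t']$ be the largest value of the weight minus $j$, over the tours with sets of size $r$ on the time interval $[t,t']$. By Brownian scaling, $yL_r(y)$ has the law of $Y[0,T]/T$, with $T=y^{-2}$. On a bounded interval, a weight is at most a constant times $(mj+1)^{2/3}$ times the $1/3$-H\"older norm of $B$, so $\bbe Y[0,T]$ is locally bounded. A tour can be cut, closed up, or joined to another by a bounded number of moves made at a single instant. Hence
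$$\big|Y[0,T+T']-Y[0,T]-Y[T,T+T']\big|\le C_m .$$
It follows that $|\bbe Y[0,T]-\gamma_rT|\le C_m$ for some finite $\gamma_r$. The law of large numbers, applied to long blocks, then gives $Y[0,T]/T\to\gamma_r$ in probability. Finally, $\bbe Y[0,T]\ge\sqrt T\,\bbe H_B(r,0)$ is unbounded, so $\gamma_r>0$.

Next we approximate $H_B$ by the array $h^N=G_{\hat\omega}$ of Corollary \ref{corG}, as $N\to\infty$ through integers coprime to $m-1$. Lift a configuration $\pi$ of class $(r,j)$ to $\bbz$, and let $S(t)$ be the set of letters of the points $\pi(t')$ with $t'<t\le\pi(t')$. There are $r$ such points, all in $[t,t+m-1]$, so $S(t)$ has size $r$. The point $t$ is moved by $\pi$ exactly when its letter is in $S(t)$. Also, $S(t+1)=S(t)$ unless $\pi(t)=t+1$, in which case the letter of $t$ advances by one. Configurations thus correspond to closed sequences of moves in which $\ell\to\ell+1$ is made only at the end of a run of the letter $\ell$.

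Let $b_N$ be the polygonal path with $b^\ell_N(k/N)=\sum_{0\le i<k}\hat\omega_{im+\ell}$. When $N\ge mj$, the moves of any tour can be put in distinct rounds, at the permitted places and in the same order, by shifting each of them by at most $mj+1$ rounds. Therefore
$$|h^N(v)-H_{b_N}(v)|\le C_v\max_t|\hat\omega_t|\stackrel{\bbp}{\rightarrow}0 .$$
The projection of $b_N$ onto $\mathbf 1^\perp$ converges weakly to $B$. It has the same array as $b_N$, by \eqref{Lip}, since the coordinates of $s^N:=b_N(1)=s(\hat\omega)$ sum to zero. By Skorokhod's theorem, we may assume that, almost surely, $s^N\to B(1)$ and $h^N(v)\to H_B(v)$ for every $v$.

The areas converge as well. For $j\ge1$, a point of the cell $(r,j)$ of an array $h$ has a height satisfying
\begin{equation}\label{strip}
h(r,j+1)-h(r,j)\le y\le h(r,j)-h(r,j-1).
\end{equation}
The interior cells of $h^N$ are nonempty, so $h^N(r,\cdot)$ is concave, and hence so is $H_B(r,\cdot)$. The latter is sublinear, and is unbounded above by \eqref{LLN}. Its increments are thus positive and decrease to zero. By \eqref{strip}, for fixed $v\in\cV^\circ$ the cells $C_v(H_B)$ and $C_v(h^N)$, $N$ large, lie above a fixed positive height. By concavity, above any such height only a fixed finite set of constraints matters for all large $N$. Consequently, almost surely,
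\begin{equation}\label{conv}
A_v(h^N)\to A_v(H_B)\quad(v\in\cV^\circ),\qquad L_r^{h^N}(y)\to L_r(y)\quad(y>0).
\end{equation}

Fix a finite nonempty set $V\subset\cV^\circ$, and let $T_V=\sum_{v\in V}\zeta_v$. Let $U_V$ be uniform on the simplex of probability vectors indexed by $V$, and independent of everything else. We now prove that
\begin{equation}\label{simp}
\big((\zeta_v)_{v\in V},B(1)\big)\stackrel{\mathcal L}{=}\big(T_VU_V,B(1)\big).
\end{equation}
Let $\zeta^N=(j_vA_v(h^N))_{v\in V}$, and write $|\cdot|$ for the sum of the coordinates. Given $\varepsilon>0$, choose $R$ such that $\bbp(|\zeta^N|>R)\le\varepsilon$ for large $N$, and put $\mathcal S=\{z\in(0,\infty)^V:|z|\le R\}$. Let $\mathcal G$ be the $\sigma$-field generated by $s^N$ and by the areas indexed by $I\setminus V$. For $z\in\mathcal S$, let $h_z\in\mathcal P_{s^N}$ have these areas on $I\setminus V$, and the areas $z_v/j_v$ on $V$. By Lemma \ref{lemC},
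\begin{equation}\label{close}
\|h_z-h_{z'}\|_\infty\le C_{V,R},\qquad z,z'\in\mathcal S,
\end{equation}
with a deterministic constant that does not depend on $N$.

Take $c_1=\min_r\gamma_r/4$ and $c_2=3\max_r\gamma_r$, and let $\theta$ be given by Lemma \ref{lemH}. Choose $J$ large, and then $N$ large. By \eqref{LLN}, \eqref{conv} and monotonicity in $y$, with probability at least $1-\varepsilon$ we have $\gamma_r/2\le yL_r^{h^N}(y)\le2\gamma_r$ for all $r$ and all $y\in[\theta J^{-1/2},J^{-1/2}]$. We may also assume that $J\ge\max_Vj_v$ and $C_{V,R}J^{-1/2}\le c_1$. Let $\mathcal E\in\mathcal G$ be the event that \emph{all} the $h_z$, $z\in\mathcal S$, satisfy \eqref{hyp}. By \eqref{close},
$$\bbp\big(\mathcal E\cap\{\zeta^N\in\mathcal S\}\big)\ge1-2\varepsilon .$$

Given $\mathcal G$, the density of $\zeta^N$ on $\mathcal S$ is a decreasing function of $\Phi(z)=h_z(v_*)$, by Corollary \ref{corG}. On $\mathcal E$, by \eqref{Green} and Lemma \ref{lemH}, the partial derivatives of $\Phi$ at each point of $\mathcal S$ are nonnegative and within a factor $1+\varepsilon$ of each other. Differentiating along the segment from $z$ to $z'$ gives
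$$\Phi(z')\ge\Phi(z)\qquad\text{whenever }|z'|\ge(1+\varepsilon)|z| .$$
Each nonempty sublevel set of $\Phi$ thus lies between $\{|z|<t/(1+\varepsilon)\}$ and $\{|z|\le t\}$, for some $t$. The uniform law on this set is within $\varepsilon\,\#V$, in total variation, of the uniform law on $\{|z|\le t\}$, under which $z/|z|$ is uniform and independent of $|z|$. Now the conditional law of $\zeta^N$ on $\mathcal S$ is a mixture of uniform laws on sublevel sets. Since $\varepsilon$ is arbitrary, the total variation distance between $(\zeta^N,s^N)$ and $(|\zeta^N|U_V,s^N)$ tends to zero, and \eqref{simp} follows from \eqref{conv}.

We apply \eqref{simp} to the sets $V(y)=\{(r,j)\in\cV^\circ:j\le\gamma_ry^{-2}\}$, as $y\to0$. Set $L_0=L_m=0$ and $\gamma_0=\gamma_m=0$. The function $\max_{0\le r\le m}(L_r(y)-rx)$ has derivative $-j$ in $y$ on the cell $(r,j)$. Hence
\begin{align*}
Q(y)&:=\sum_{v\in\cV^\circ}j_v\,\mathrm{Area}\big(C_v(H_B)\cap\{\text{height}>y\}\big)\\
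&\phantom{:}=\int_\bbr\Big(\max_r\big(L_r(y)-rx\big)-\max_r\big(H_B(r,0)-rx\big)\Big)dx .
\end{align*}
By \eqref{LLN} and a change of variables,
$$y^2Q(y)\stackrel{\bbp}{\rightarrow}q:=\int_\bbr\Big(\max_r(\gamma_r-rx)-\max(0,-mx)\Big)dx\in(0,\infty).$$
If $j$ attains $L_r(y)$, then $-j$ is a subgradient of the convex function $L_r$ at $y$, and \eqref{LLN} implies that $y^2j\to\gamma_r$ in probability. For each $\lambda>1$ we then have $Q(\lambda y)\le T_{V(y)}\le Q(y/\lambda)$, with probability tending to one. Therefore
$$\frac{T_{V(y)}}{\#V(y)}\stackrel{\bbp}{\rightarrow}\Theta:=\frac q{\sum_r\gamma_r}.$$
Any fixed number of coordinates of $\#V(y)\,U_{V(y)}$ converge in law to iid standard exponential variables. By \eqref{simp}, the $\zeta_v$ are thus iid exponential variables of mean $\Theta$, independent of $B(1)$.

It remains to find $\Theta$, which we read from the tail of $\zeta_{(1,1)}$. Put $\varsigma=(m-1)/m$ and $H=H_B(1,1)$. The cell $(1,1)$ lies in the triangle
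$$\mathcal T(H)=\{y\ge0,\ H-x-y\ge\max(0,-mx)\},$$
whose area is $H^2/(2\varsigma)$. Moreover, $H$ is the maximum of a continuous centered Gaussian process of variance $\varsigma$. By Gaussian concentration, $\bbp(\zeta_{(1,1)}>t)\le\exp(-t+o(t))$, and so $\Theta\le1$.

For the converse, let $k$ be the path whose derivative on $((\ell-1)/m,\ell/m)$ is the projection onto $\mathbf 1^\perp$ of the $\ell$th basis vector. Then $\int_0^1\|k'\|^2dt=\varsigma$, $H_k(r,0)=0$, $H_k(1,1)=\varsigma$, and $H_k(r,j)\le1-r/m$ on $\cV^\circ$. Let $\xi=(x,y)$ be interior to $\mathcal T(\varsigma)$, so that $x>-1/m$ and $y>0$. For $v=(r,j)\in\cV^\circ$,
$$\big(H_k(1,1)-x-y\big)-\big(H_k(v)-v\cdot\xi\big)\ge(r-1)(x+1/m)+(j-1)y,$$
and the left-hand side is also positive when $j=0$. It is thus at least $\delta(1+j)$, for some $\delta>0$ and all $v\ne(1,1)$. By \eqref{Lip}, $\lambda\xi$ belongs to $C_{(1,1)}(H_{B+\lambda k})$ for large $\lambda$, so that, almost surely,
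$$\liminf_{\lambda\to\infty}\lambda^{-2}A_{(1,1)}(H_{B+\lambda k})\ge\varsigma/2 .$$
The Cameron--Martin formula now gives, for every $\varepsilon>0$,
$$\bbp\big(\zeta_{(1,1)}>(1-\varepsilon)\lambda^2\varsigma/2\big)\ge\exp\big(-\lambda^2\varsigma/2-O(\lambda)\big).$$
Hence $\Theta=1$.

In particular, all the areas of $H_B$ are positive. By Lemma \ref{lemC}, with $\lambda=0$, the array $H_B$ lies below every sublinear array which has the same boundary values and areas at least as large, and it is the only one with the same areas. It is a measurable function of these data, the inverse of an injective Borel map being Borel. Collecting these results, we obtain:

\begin{theorem}\label{thmB}
Let $m\ge2$, and let $B$ be a standard Brownian motion in the hyperplane $\mathbf 1^\perp$ of $\bbr^m$. Then the random variables
$$jA_{r,j}(H_B),\qquad 1\le r\le m-1,\quad j\ge1,$$
are iid standard exponential variables, independent of $B(1)$. Consequently, \eqref{MA} has almost surely a unique sublinear solution $\Lambda$, and $H_B\stackrel{\mathcal L}{=}\Lambda$. Moreover, $\Lambda$ is the pointwise smallest sublinear array $h$ having the boundary values in \eqref{MA} and satisfying $A_{r,j}(h)\ge E_{r,j}/j$ on $\cV^\circ$.
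\end{theorem}

Now let $(X_n)$ be a stationary, irreducible, aperiodic Markov chain with uniform stationary law. By the invariance principle for finite Markov chains, $(a_n(t)-nt\mathbf 1/m)/\sqrt n$ converges weakly to a Brownian motion with some covariance matrix $\Sigma$. The chain is \emph{isotropic} if
\begin{equation}\label{iso}
\Sigma=\sigma^2\big(\mathrm{Id}-\mathbf 1\mathbf 1^T/m\big),\qquad\text{for some }\sigma>0,
\end{equation}
and the limit is then $\sigma B$. For iid uniform letters, $\sigma^2=1/m$. For a cyclic (circulant) transition matrix with eigenvalues $1,\lambda_2,\dots,\lambda_m$, the eigenvalues of $\Sigma$ on $\mathbf 1^\perp$ are the numbers $m^{-1}\operatorname{Re}\big((1+\lambda_i)/(1-\lambda_i)\big)$. Isotropy means that they coincide, which is automatic for $m\le3$ (see \cite{HL2}). Combining \eqref{Lip}, \eqref{LC} and the Continuous Mapping Theorem with Theorem \ref{thmB} gives:

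\begin{theorem}\label{thmW}
Let $m\ge2$ be fixed, and let $(X_n)$ be a stationary, irreducible, aperiodic Markov chain on $m$ ordered letters, with uniform stationary law, which satisfies \eqref{iso}. Then, in the sense of finite-dimensional distributions,
$$\left(\frac{H_n(r,j)-rn/m}{\sigma\sqrt n}\right)_{(r,j)\in\cV}\Rightarrow\ \Lambda,$$
where $\Lambda$ is the sublinear solution of \eqref{MA}. In particular,
$$\frac{LC_n-n/m}{\sigma\sqrt n}\Rightarrow\Lambda(1,1).$$
\end{theorem}

To finish, we solve \eqref{MA} for the binary alphabet. Let $\delta_j=\Lambda(1,j)-\Lambda(1,j-1)$, which decreases to zero, and let $l_j=\Lambda(1,j)-j\delta_{j+1}$. The cell $(1,j)$ is the trapezoid
$$\{\delta_{j+1}\le y\le\delta_j,\ |x|\le\Lambda(1,j)-jy\}.$$
Its parallel sides have lengths $2l_j$ and $2l_{j-1}$, and their distance is $\delta_j-\delta_{j+1}=(l_j-l_{j-1})/j$. The equation therefore reads $l_j^2-l_{j-1}^2=E_{1,j}$, with $l_0=|Z_1|$, and
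$$\Lambda(1,1)=l_0+\sum_{j\ge1}\frac{l_j-l_{j-1}}j=\sum_{j\ge1}\frac{l_j}{j(j+1)} .$$
The variables $2Z_1^2$ and $2E_{1,j}$ are independent chi-square variables, with one and two degrees of freedom respectively. A binary chain which switches letter with probability $p$ has $\sigma^2=(1-p)/(2p)$. Hence:

\begin{corollary}\label{corB}
Let $(X_n)$ be the stationary binary Markov chain which switches letter with probability $p\in(0,1)$. Let $N_1,N_2,\dots$ be iid standard normal variables, and let $\chi_k=(N_1^2+\dots+N_k^2)^{1/2}$. Then
$$\frac{LC_n-n/2}{\sqrt n}\Rightarrow\frac12\sqrt{\frac{1-p}p}\ \sum_{j=1}^\infty\frac{\chi_{2j+1}}{j(j+1)} .$$
\end{corollary}

\begin{Rem}
For the same chain, the limit of $(LI_n-n/2)/\sqrt n$ found in \cite{ChG} and \cite{HL1} is $\frac12\sqrt{(1-p)/p}\,\chi_3$, the largest eigenvalue of a $2\times2$ traceless GUE matrix. Closing the word into a circle replaces $\chi_3$ by a convex combination of $\chi_3,\chi_5,\chi_7,\dots$.

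By continuity in the endpoint, the binary computation remains valid given $B(1)=0$. In that case $H_B(1,1)$ is $\sqrt2$ times the range of a standard Brownian bridge, and this range therefore has the law of $\frac12\sum_{j\ge1}\chi_{2j}/(j(j+1))$. The mean of the series telescopes to the classical value $\sqrt{\pi/2}$. The points $\chi_2,\chi_4,\dots$ are those of Aldous's line-breaking construction of the Brownian tree \cite{Ald}.

For a chain with uniform stationary law and arbitrary $\Sigma$, the array still converges, to $H_W$, where $W$ is a Brownian motion of covariance $\Sigma$. The boundary values of $H_W$ determine $\|W(1)\|^2$, whose law determines the spectrum of $\Sigma$. Thus the limiting array has the law of a positive multiple of $\Lambda$ only when \eqref{iso} holds.
\end{Rem}

\end{document}
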